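\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\sfM}{\mathsf M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\myendproof}{\hfill$\square$}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}

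\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{As}[Th]{Assumption}

\title{On the computational price of fast rates for Schr\"odinger potentials\\ in a low-dimensional data model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a Schr\"odinger potential can be learned in polynomial time. The source is Gaussian, and the target is a sub-Gaussian signal on an unknown low-dimensional subspace of $\R^D$, blurred by Gaussian noise. In this model, empirical risk minimization is known to reach a Kullback--Leibler error of order $\mathrm{poly}(D)/n$. We show that, under the $k$-part bipartite planted clique conjecture, no efficient method has this property, and we find the rate that efficient methods can reach. When $D$ is a power of $n$, it equals $(D/n)^{\kappa}$ up to logarithms. Here $\kappa \in [1/2, 1)$ is an explicit function of the signal-to-noise ratio with two phase transitions, determined by the Ingster--Donoho--Jin detection boundary. The upper bound is unconditional and needs neither a long time horizon nor a bounded potential. The lower bound covers every method that returns an efficiently computable potential, whatever its parametrization.
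\end{abstract}

\section{Introduction}

A Schr\"odinger bridge turns noise into data by changing the drift of a reference diffusion as little as possible \citep{leonard14}. We take the Ornstein--Uhlenbeck reference
\[
    \dd X_t = -b X_t \, \dd t + \sqrt\gamma \, \dd W_t, \quad 0 < t < T, \quad X_0 \sim \sfp_0 = \cN(0, I_D).
\]
Its transition density $\sfq_T(\cdot \,|\, x)$ is that of $\cN(e^{-bT} x, \gamma_T I_D)$, where $\gamma_T = \gamma (1 - e^{-2bT}) / (2b)$. The change of drift is encoded by one function $\psi$, the right Schr\"odinger log-potential. The controlled process ends with the density
\begin{equation}
\label{eq:terminal}
    \sfp^\psi(y) = e^{\psi(y)} \int \frac{\sfq_T(y \,|\, x) \, \sfp_0(x)}{\int e^{\psi(z)} \sfq_T(z \,|\, x) \, \dd z} \, \dd x .
\end{equation}
Given $n$ samples from a target $\sfp$, one wants $\hat\psi$ such that $\KL(\sfp, \sfp^{\hat\psi})$ is small.

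\citet{ppy26} considered targets of the form $Y = GZ + \sigma\xi$. Here $G$ is an unknown isometric embedding of $\R^d$ into $\R^D$, the signal $Z$ is sub-Gaussian, and $\xi$ is standard Gaussian. They proved that an empirical risk minimizer (ERM) has error $\tilde\cO(\mathrm{poly}(D)/n)$, where earlier bounds decayed as $n^{-1/2}$ or more slowly. Their ERM searches over all $d$-dimensional subspaces. One may expect this search to be harmless, since the subspace is spanned by leading eigenvectors of the covariance matrix of $Y$. We show that the fast rate in fact depends on it.

\paragraph{Related work.}
Statistical guarantees for Schr\"odinger potentials were obtained by \citet{korotin24}, \citet{pooladian25}, and \citet{puchkin25}, among others. A subspace model for diffusion models was studied by \citet{chen23}. None of these papers proves a computational lower bound.

The targets above are Gaussian location mixtures. For a fixed number of components with \emph{bounded} means, \citet{doss23} showed that the minimax squared Hellinger risk is of order $D/n$. They gave an efficient estimator with risk $\sqrt{D/n}$ and asked whether this gap can be closed. \citet{he26} closed it; see also \citet{do26} for polynomial-time density estimation from moments. We show that the answer changes when boundedness is relaxed to the sub-Gaussian condition of \citet{ppy26}, already for three components.

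\paragraph{Rare clusters and the spectral threshold.}
Principal component analysis sees a cluster of weight $w$ at distance $r$ only if $w r^2 \gtrsim \sqrt{D/n}$. This barrier is familiar from low-degree lower bounds for clustering \citep{even24, carpentier26}, and \citet{brennan20} developed reductions from planted bicliques to imbalanced Gaussian mixtures. On the other hand, the Hellinger cost of overlooking a rare cluster is the quantity behind the detection boundary of \citet{ingster97} and \citet{donoho04}, see \citet{cai14}. Our main point is that these two effects together give the exact polynomial-time rate for the whole nonparametric model, for every fixed $d$.

\paragraph{Contributions.}
Let $\tau$ bound the $\psi_2$-norm of $Z$, and put
\begin{equation}
\label{eq:kappa}
    s = \frac{\tau^2}{2\sigma^2},
    \qquad
    \kappa = \kappa(s) =
    \begin{cases}
        1 - s, & 0 < s \leq 1/3, \\
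        (1 + s)^2 / (8s), & 1/3 \leq s \leq 1, \\
        1/2, & s \geq 1.
    \end{cases}
\end{equation}
\begin{itemize}
    \item We construct a polynomial-time estimator of the potential with error $\tilde\cO((D/n)^\kappa)$ (Theorem \ref{th:upper}). It uses neither $\tau$ nor $\sigma$.
    \item Under the $k$-part bipartite planted clique conjecture, we prove that this rate is optimal in polynomial time up to logarithms (Theorem \ref{th:lower}). In particular, the ERM of \citet{ppy26} cannot be computed efficiently (Corollary \ref{cor:erm}).
    \item The proofs rest on two tools. The first is a sharp bound on the error of a linear dimension reduction in terms of two conditional moments (Lemma \ref{lem:projection}). The second evaluates a nearly Gaussian terminal law from queries to its potential alone (Lemma \ref{lem:evaluate}).
\end{itemize}

\paragraph{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. A \emph{frame} is a $D \times d$ matrix $V$ with orthonormal columns, and $\Pi_V = I_D - VV^\top$. We write $\phi_\sigma$ for the density of $\cN(0, \sigma^2 I)$ on the space at hand, and we identify densities with measures. The Hellinger distance is defined by $H^2(\sfp, \sfq) = \int (\sqrt\sfp - \sqrt\sfq)^2$, so that $\TV \leq H \leq \sqrt{2\TV}$ and $H^2 \leq \KL$. Throughout,
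\[
    \eta = D / n, \qquad L = \lceil \log n \rceil .
\]
Positive constants $c, C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $\tau$, and $\sigma$. We write $f \lesssim g$ for $f \leq Cg$, and $f \lessapprox g$ for $f \leq L^C g$. A quantity is \emph{negligible} if it is $\cO(n^{-j})$ for every $j$, uniformly over the model.

\paragraph{Paper structure.}
Section \ref{sec:setup} sets up the problem, and Section \ref{sec:main} contains the two bounds. Further evidence of hardness and the limits of our results are discussed in Section \ref{sec:ext}. Section \ref{sec:insights} describes the algorithm and states the key lemmata. Complete proofs are in the appendix.

\section{Problem setup}
\label{sec:setup}

It is convenient to rewrite \eqref{eq:terminal} through the adjusted potential $v(y) = \exp\{\psi(y) - \|y\|^2 / (2\gamma_T)\}$, as in \citet{korotin24}. With $\eps = e^{bT} \gamma_T$, we have
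\begin{equation}
\label{eq:adjusted}
    \sfp^\psi(y) = \sfp[v](y) := v(y) \int \frac{e^{x^\top y / \eps}}{\cZ_v(x)} \, \phi_1(x) \, \dd x,
    \qquad
    \cZ_v(x) = \int e^{x^\top y / \eps} v(y) \, \dd y .
\end{equation}
This formula makes sense in any dimension. We call $\psi : \R^D \to \R$ \emph{admissible} if $\cZ_v$ is finite. Multiplying $v$ by a constant does not change $\sfp[v]$. If $v$ is a product of functions on two orthogonal subspaces, then $\sfp[v]$ is the product of their terminal densities. Finally,
\begin{equation}
\label{eq:gauss_pot}
    \sfp[v_\sigma] = \phi_\sigma
    \quad \text{for} \quad
    v_\sigma(y) = e^{-\|y\|^2 / (2 \eps a)},
    \quad \text{where} \quad a > 0, \quad a^2 + \eps a = \sigma^2 .
\end{equation}
Indeed, for this potential the endpoint has the law $\cN(ax, \eps a I)$ given $X_0 = x$.

\begin{Def}
A \emph{polynomial-time estimator} is a randomized algorithm that reads $Y_1, \dots, Y_n \in \R^D$ and, in time $\mathrm{poly}(n, D)$, returns an admissible $\hat\psi$ in a form that allows one to compute $\hat\psi(y)$ in time $\mathrm{poly}(n, D)$ for any $y$.
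\end{Def}

Neural networks of polynomial size and Gaussian mixtures are examples of such outputs. As is customary for Gaussian problems, we ignore rounding. We count arithmetic operations, comparisons, evaluations of elementary functions and of the normal distribution function, and Gaussian draws. Singular value decomposition is treated as a polynomial-time primitive. We address two questions.
\begin{quote}
    \emph{\textbf{Q1}: How small can a polynomial-time estimator make $\KL(\sfp, \sfp^{\hat\psi})$?}
\end{quote}
\begin{quote}
    \emph{\textbf{Q2}: Can any such estimator reproduce the $1/n$ rate of empirical risk minimization?}
\end{quote}

\section{Main results}
\label{sec:main}

We work in the data model of \citet[Assumption 3.1]{ppy26}.

\begin{As}
\label{as:model}
The target $\sfp$ is the density of $Y = \theta + \sigma\xi$, where $\theta = GZ$, the matrix $G$ is a frame, $d < D$, and $\sigma \in (0, 1)$. The vector $Z \in \R^d$ is centered, independent of $\xi \sim \cN(0, I_D)$, and satisfies $\E \exp\{(z^\top Z)^2 / \tau^2\} \leq 2$ for all unit $z \in \R^d$.
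\end{As}

Let $\cP$ be the set of these densities. The parameters $d$, $\tau$, $\sigma$ are fixed, while $D$ and the reference process may vary with $n$.

\begin{Th}
\label{th:upper}
For every $d$ there is a polynomial-time estimator, which uses only $d$ and the parameters of the reference process, with the following property. Suppose that $n \geq C$, $D \leq n / \log^C n$, and $\eps \geq 1/n$. Then, for every $\sfp \in \cP$, with probability at least $1 - 1/n$,
\[
    \KL(\sfp, \sfp^{\hat\psi}) \leq \left( \frac Dn \right)^{\kappa(s)} \log^C n .
\]
Here $\kappa(s)$ is given by \eqref{eq:kappa}, and $C$ depends only on $d$, $\tau$, and $\sigma$.
\end{Th}

The proof is in Appendix \ref{app:upper}. For comparison, \citet[Theorem 3.6]{ppy26} bound the error of the ERM by
\begin{equation}
\label{eq:ppy}
    \tilde\cO\big( D \, \sfM^{3d + 9} (\sfM + D) / n \big)
\end{equation}
with high probability. They assume that the true log-potential, centered under the stationary law $\cN(0, \gamma I_D / (2b))$, is at most $\sfM$, and that $bT \gtrsim \log\log n + \sfM + D$. Theorem \ref{th:upper} needs neither condition. Up to logarithms, its bound is no larger than \eqref{eq:ppy} when $D \geq n^{1/3}$. For small $D$, however, it is larger by a power of $n$. This loss is unavoidable under the following conjecture of \citet[Conjecture 2.3]{brennan20}.

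\begin{As}[$k$-part bipartite planted clique]
\label{as:bpc}
Let the rows of an $N \times D$ matrix be divided into $k_1$ known groups of equal size. Under $H_0$, the entries are independent fair bits. Under $H_1$, one also picks one row in each group and a set of $k_2$ columns, uniformly at random, and sets the entries of this submatrix to one. If $N$ and $D$ are polynomial in one another, $k_1 = o(\sqrt N)$, and $k_2 = o(\sqrt D)$, then no polynomial-time test has both error probabilities tending to zero.
\end{As}

The hard targets are simple. For a unit vector $\zeta \in \R^D$ and $w \in (0, 1)$, let
\begin{equation}
\label{eq:hard}
    \sfp_{\zeta, w}(y) = (1 - w) \phi_\sigma(y) + \frac w2 \phi_\sigma(y - \sigma r \zeta) + \frac w2 \phi_\sigma(y + \sigma r \zeta),
    \qquad
    r^2 = 2 (s \wedge 1) \log \frac1w .
\end{equation}
Since $1 - w + w e^{\sigma^2 r^2 / \tau^2} \leq 2$, this density belongs to $\cP$ for every $d \geq 1$. So does $\phi_\sigma$.

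\begin{Th}
\label{th:lower}
Grant Assumption \ref{as:bpc}. Fix $\alpha \in (0, 1)$, let $D = \lceil n^\alpha \rceil$, and let $\eps$ stay bounded away from zero. Then no polynomial-time estimator satisfies
\begin{equation}
\label{eq:too_good}
    \p\left( H^2(\sfp, \sfp^{\hat\psi}) \leq \left( \frac Dn \right)^{\kappa(s)} \log^{-13} n \right) \geq \frac23
\end{equation}
for all large $n$ and all $\sfp \in \cP$. This remains true if $\cP$ is reduced to $\phi_\sigma$ and the densities $\sfp_{\zeta, w}$ with one known value $w \asymp \sqrt{D/n} \, \log^{-6} n$.
\end{Th}

The proof is in Appendix \ref{app:lower}. Because $H^2 \leq \KL$, the two theorems match up to logarithms for both losses. Thus Q2 has a negative answer for every $\tau > 0$: no efficient method has a guarantee of the form $\mathrm{poly}(D) \, n^{-\kappa'}$ with $\kappa' > \kappa(s)$. Once $\tau^2 \geq 2\sigma^2$, the slow rate $n^{-1/2}$ is the best possible. For the ERM itself we obtain the following statement, proved in Appendix \ref{app:erm}.

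\begin{Cor}
\label{cor:erm}
Grant Assumption \ref{as:bpc}. Fix $d = 1$, $\gamma \geq 8 b \sigma^2$, and $0 < \alpha < (1 - \kappa) / 14$. Let $D = \lceil n^\alpha \rceil$, $T = D^2$, and $\sfM = C_0 D$ with a sufficiently large constant $C_0$. Then no polynomial-time algorithm computes the empirical risk minimizer of \citet[Theorem 3.6]{ppy26} with these parameters and $\sigma_{\min} = \sigma$.
\end{Cor}

\section{Extensions and future directions}
\label{sec:ext}

Theorem \ref{th:lower} is conditional. The next lemma gives unconditional evidence that the underlying testing problem is hard. It is a standard low-degree computation in the sense of \citet{kunisky22}, see Appendix \ref{app:lowdeg}.

\begin{Lem}
\label{lem:lowdeg}
Let $\E_0$ refer to $n$ samples from $\phi_\sigma$, and let $\E_1$ refer to $n$ samples from $\sfp_{\zeta, w}$ with $\zeta$ uniform on $\{\pm D^{-1/2}\}^D$. If $F$ is a polynomial of degree at most $q$ in the samples, $\E_0 F = 0$, and $\E_0 F^2 = 1$, then
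\[
    (\E_1 F)^2 \leq \sum_{j \geq 1} \left( \frac{r^4 (n w^2 + q)}{D} \right)^j .
\]
\end{Lem}

For the weight $w$ of Theorem \ref{th:lower}, the right-hand side tends to zero as long as $q = o(D / \log^2 n)$. This suggests, but does not prove, that the fast rate requires time almost exponential in $D$.

The gap comes from the combination of unbounded signals with a likelihood-type loss. For bounded $Z$, one may take $\lambda = 2$ in \eqref{eq:minkowski} below, and our estimator has error $\tilde\cO(D/n)$. This agrees with what is known for bounded finite mixtures. Also, $\TV(\sfp_{\zeta, w}, \phi_\sigma) \leq w \leq \sqrt{D/n}$, so our construction shows no gap in total variation.

Three questions are left open. The logarithmic factors in the two theorems do not match. The degree of the polynomial in our running time grows with $d$. Finally, the lower bound uses access to the potential, and we do not know whether it extends to methods that return only a sampler.

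\section{Proof insights}
\label{sec:insights}

The exponent has a variational form. Let $\lambda$ be the point of $[1, 2]$ closest to $(1 + s) / (2s)$. Then
\begin{equation}
\label{eq:variational}
    2\kappa = \lambda \big( 1 - (\lambda - 1) s \big) = \max_{1 \leq l \leq 2} l \big( 1 - (l - 1) s \big).
\end{equation}
Overlooking the two small components of \eqref{eq:hard} costs about $w^{2\kappa}$, and they can be hidden up to $w \approx \sqrt\eta$. For $s \leq 1$, this cost reflects the Ingster--Donoho--Jin boundary: about $w^{-2\kappa}$ samples are needed to notice these components when $\zeta$ is known.

The first lemma shows that nothing worse can happen. For a frame $V$, let $\sfp_V$ be the density of $U = V^\top Y$. Put $\theta_\perp = \Pi_V \theta$ and
\[
    \Delta(V) = \E \big\| \E[\theta_\perp \,|\, U] \big\|^2 + \E \big( \E[\|\theta_\perp\|^2 \,|\, U] \big)^2 .
\]
We write $\sfp_V \otimes \phi_\sigma$ for the product density on $\mathrm{Im}\, V \oplus (\mathrm{Im}\, V)^\perp$.

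\begin{Lem}
\label{lem:projection}
Grant Assumption \ref{as:model}. If $\Delta(V) \leq \delta$ for some $\delta \in (0, 1/3]$, then
\[
    \KL(\sfp, \sfp_V \otimes \phi_\sigma) \lesssim \delta^{\kappa} \log^{d + 2}(1 / \delta).
\]
\end{Lem}

Its proof starts from the logarithmic Sobolev inequality, as in the certified dimension reduction of \citet{zahm22}. The gain is that $\Delta(V)$ involves only two moments in the high-dimensional directions, so that it is accessible to spectral methods. The difficulty is that the conditioning in $\Delta(V)$ changes whenever $V$ is updated. We handle this by accumulating the moments over rounds and tracking a $d \times d$ determinant.

Here is the algorithm. Let $h = L^{-2}$ and $\cB = [-L, L]^d$, and let $\cG$ be the regular grid in $\cB$ with mesh $h / (4 d L^4)$. Note that $|\cG| \lessapprox 1$. Let $P_0, P_1, \dots$ be the orthonormal polynomials on $[-1, 1]$ with the weight $(1 - t^2)^3$, and define the kernel
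\[
    k(u) = h^{-d} \prod_{i = 1}^d k_0(u_i / h),
    \qquad
    k_0(t) = (1 - t^2)_+^3 \sum_{j = 0}^{L^2} P_j(0) P_j(t).
\]
Split the sample into batches $0, 1, \dots, J$ of size $\lfloor n / (J + 1) \rfloor$, where $J = L^2$.
\begin{enumerate}
    \item Let $\hat\sigma^2$ be the mean of the $D - d$ smallest eigenvalues of the average of $YY^\top$ over batch $0$. Take any frame $V_1$.
    \item In round $t = 1, \dots, J$, for $u \in \R^d$, put $f(y) = k(u - V_t^\top y)$. Let $\hat M_{t, j}(u)$ be the average over batch $t$ of $F_j(Y)$, where
    \begin{equation}
    \label{eq:stein}
    \begin{gathered}
        F_0 = f, \qquad F_1 = y f - \hat\sigma^2 \nabla f, \\
        F_2 = (y y^\top - \hat\sigma^2 I_D) f - \hat\sigma^2 (y \nabla f^\top + \nabla f \, y^\top) + \hat\sigma^4 \nabla^2 f .
    \end{gathered}
    \end{equation}
    Put $\hat\omega_t(u) = \hat M_{t, 0}(u)_+ + \eta$. Form $\hat B_t$ by placing the blocks $\hat\omega_t(u)^{-1/2} \hat M_{t, j}(u)$, for $u \in \cG$ and $j \in \{1, 2\}$, side by side. Let $V_{t + 1}$ consist of $d$ leading left singular vectors of $[\hat B_1, \dots, \hat B_t]$.
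    \item Choose $t \leq J$ minimizing $\|\Pi_{V_t} \hat B_t\|$. Return $\hat\sigma$, $V = V_t$, and $\hat M = \hat M_{t, 0}$.
\end{enumerate}
Stein-type statistics such as $F_1$ come from non-Gaussian component analysis \citep{blanchard06}. Re-estimating a subspace with weights localized along its current estimate goes back to \citet{hristache01}, and related moment contractions are used by \citet{he26} and \citet{do26}. The determinant argument is borrowed from linear bandits \citep{abbasi11}.

\begin{Lem}
\label{lem:subspace}
Under the conditions of Theorem \ref{th:upper}, outside an event of negligible probability,
\[
    \Delta(V) \lessapprox \eta,
    \qquad
    (D - d) |\hat\sigma^2 - \sigma^2| \lessapprox \sqrt\eta,
\]
and, for all $u \in \cB$,
\[
    |\hat M(u) - \sfp_V(u)|^2 \lessapprox \eta \big( \hat M(u)_+ + \eta \big).
\]
\end{Lem}

It then remains to solve a $d$-dimensional Schr\"odinger problem, which is done in Lemma \ref{lem:potential}.

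The lower bound also has two parts. The first converts a planted biclique into samples from \eqref{eq:hard}. Its ingredients are known: Gaussianization of bits \citep{ma15, brennan18} and orthogonal rotations that spread each planted row over many rows \citep{brennan20}.

\begin{Lem}
\label{lem:reduction}
Let $D = \lceil n^\alpha \rceil$ with $\alpha \in (0, 1)$, and let $K = \lceil \log\log n \rceil$. There are $w \asymp \sqrt\eta \log^{-6} n$, parameters $N, k_1, k_2$ as in Assumption \ref{as:bpc}, and a polynomial-time randomized map from $N \times D$ binary matrices to $(\R^D)^{Kn}$ with the following property. Up to $o(1)$ in total variation, the output has the law $\phi_\sigma^{\otimes Kn}$ under $H_0$, and it is a mixture over $\zeta$ of the laws $\sfp_{\zeta, w}^{\otimes Kn}$ under $H_1$.
\end{Lem}

The second part extracts a test from an estimated potential. This needs an argument, because $\hat\psi$ need not display a subspace, and the integrals in \eqref{eq:terminal} are high-dimensional with arbitrary integrands. Reverse hypercontractivity shows that the potential can be clipped at a polynomial level, after which plain Monte Carlo suffices.

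\begin{Lem}
\label{lem:evaluate}
Let $\eps \geq \eps_0 > 0$ and $D \leq n$. There is a randomized procedure that, given $\sigma$ and query access to an admissible $\psi$, returns a number $\hat H$ after $n^C$ queries and operations, where $C = C(\eps_0, \sigma)$. If $H(\sfp^\psi, \phi_\sigma) \leq 1/12$ and $\sfp$ is a density with $\int \sfp^2 / \phi_\sigma \leq 2$, then
\[
    |\hat H - H(\sfp, \phi_\sigma)| \leq 3 H(\sfp, \sfp^\psi) + 8 / \sqrt n
\]
with probability $1 - o(1)$, uniformly in $\psi$ and $\sfp$.
\end{Lem}

These four lemmata are proved in Appendix \ref{app:insights}.

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Blanchard et~al.(2006)]{blanchard06}
G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny, and K.-R.~M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.}, 7, 2006.
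\bibitem[Borell(1982)]{borell82}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180, 1982.
\bibitem[Brennan and Bresler(2020)]{brennan20}
M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020. arXiv:2005.08099.
\bibitem[Brennan et~al.(2018)]{brennan18}
M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Cai and Wu(2014)]{cai14}
T.~T.~Cai and Y.~Wu. Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem[Carpentier and Verzelen(2026)]{carpentier26}
A.~Carpentier and N.~Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023, 2026.
\bibitem[Chen et~al.(2023)]{chen23}
M.~Chen, K.~Huang, T.~Zhao, and M.~Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. \emph{ICML}, 2023.
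\bibitem[Diaconis and Freedman(1980)]{diaconis80}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.
\bibitem[Do and Dao(2026)]{do26}
Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
\bibitem[Donoho and Jin(2004)]{donoho04}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Doss et~al.(2023)]{doss23}
N.~Doss, Y.~Wu, P.~Yang, and H.~H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023. arXiv:2002.05818.
\bibitem[Even et~al.(2024)]{even24}
B.~Even, C.~Giraud, and N.~Verzelen. Computation-information gap in high-dimensional clustering. \emph{COLT}, 2024.
\bibitem[Genevay et~al.(2016)]{genevay16}
A.~Genevay, M.~Cuturi, G.~Peyr\'e, and F.~Bach. Stochastic optimization for large-scale optimal transport. \emph{NeurIPS}, 2016.
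\bibitem[Gross(1975)]{gross75}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.
\bibitem[He and Cheng(2026)]{he26}
H.~He and G.~Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.
\bibitem[Hristache et~al.(2001)]{hristache01}
M.~Hristache, A.~Juditsky, J.~Polzehl, and V.~Spokoiny. Structure adaptive approach for dimension reduction. \emph{Ann. Statist.}, 29, 2001.
\bibitem[Ingster(1997)]{ingster97}
Yu.~I.~Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem[Korotin et~al.(2024)]{korotin24}
A.~Korotin, N.~Gushchin, and E.~Burnaev. Light Schr\"odinger bridge. \emph{ICLR}, 2024.
\bibitem[Kunisky et~al.(2022)]{kunisky22}
D.~Kunisky, A.~S.~Wein, and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}, Springer, 2022.
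\bibitem[L\'eonard(2014)]{leonard14}
C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34, 2014.
\bibitem[Ma and Wu(2015)]{ma15}
Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Patarusau et~al.(2026)]{ppy26}
A.~Patarusau, N.~Puchkin, and K.~Yakovlev. On approximation and estimation of Schr\"odinger potentials in a low-dimensional data model. arXiv:2611.36333, 2026.
\bibitem[Pooladian and Niles-Weed(2025)]{pooladian25}
A.-A.~Pooladian and J.~Niles-Weed. Plug-in estimation of Schr\"odinger bridges. \emph{SIAM J. Math. Data Sci.}, 7, 2025.
\bibitem[Puchkin et~al.(2025)]{puchkin25}
N.~Puchkin, D.~Suchkov, A.~Naumov, and D.~Belomestny. Tight bounds for Schr\"odinger potential estimation in unpaired data translation. arXiv:2508.07392, 2025.
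\bibitem[Szeg\H{o}(1975)]{szego75}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, fourth edition, 1975.
\bibitem[Tropp(2012)]{tropp12}
J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Zahm et~al.(2022)]{zahm22}
O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.}, 91, 2022.
\end{thebibliography}

\appendix

\section{Proofs of the results from Section \ref{sec:main}}

In all proofs, $n$ is sufficiently large. The exponents hidden in $\lessapprox$ do not depend on the constant in the condition $D \leq n / \log^C n$. We choose that constant last, so that every quantity bounded below by means of $\lessapprox \sqrt\eta$ or $\lessapprox \eta$ is smaller than any prescribed constant.

\subsection{Proof of Theorem \ref{th:upper}}
\label{app:upper}

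Run the algorithm of Section \ref{sec:insights} and work on the event of Lemma \ref{lem:subspace}.

\step{Step 1: a density on the subspace.}
Define
\[
    \tilde f(u) = \hat M(u)_+ \1_\cB(u) + \eta \, e^{-\|u\|^2 / L^2},
    \qquad
    m = \int \tilde f,
    \qquad
    \hat f = \tilde f / m,
    \qquad
    \chi = \int \frac{(\sfp_V - \tilde f)^2}{\tilde f}.
\]
On $\cB$ we have $\tilde f \geq e^{-d} (\hat M_+ + \eta)$, so Lemma \ref{lem:subspace} gives $(\sfp_V - \tilde f)^2 / \tilde f \lessapprox \eta$ there. Since $\sfp_V \leq C$, the complement of $\cB$ contributes to $\chi$ at most
\[
    C n \, \E \big[ e^{\|U\|^2 / L^2} \1(U \notin \cB) \big] + \eta \int e^{-\|u\|^2 / L^2} \dd u .
\]
The first term is negligible, because $U$ is sub-Gaussian. Hence $\chi \lessapprox \eta$. Using $\log x \leq x - 1$ twice, we obtain
\begin{equation}
\label{eq:lowdim}
    \KL(\sfp_V, \hat f) = \int \sfp_V \log \frac{\sfp_V}{\tilde f} + \log m
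    \leq \int \frac{\sfp_V^2}{\tilde f} - 2 + m = \chi \lessapprox \eta .
\end{equation}

\step{Step 2: the potential.}
By the Cauchy--Schwarz inequality, $(1 - m)^2 \leq \chi m$, so $m \in [1/2, 2]$. By Lemma \ref{lem:kernel}(i), $\hat M$ is bounded and Lipschitz with constants $\lessapprox 1$. Thus $\hat f(u) \leq n e^{-\|u\|^2 / L^2}$. Moreover, for any fixed $j$, normalized Riemann sums of $\tilde f$ on a polynomially fine grid in $[-L^2, L^2]^d$ give a finitely supported probability measure within Wasserstein-$1$ distance $n^{-j}$ of $\hat f$. So Lemma \ref{lem:potential} applies. It returns a function $v$ on $\R^d$ for which, by \eqref{eq:lowdim},
\begin{equation}
\label{eq:lowdim_pot}
    \KL(\sfp_V, \sfp[v]) \leq \KL(\sfp_V, \hat f) + (2 + \E\|U\|) / n \lessapprox \eta .
\end{equation}
With $v_{\hat\sigma}$ from \eqref{eq:gauss_pot}, the estimator is
\[
    \hat\psi(y) = \log \big( m \, v(V^\top y) \big) + \log v_{\hat\sigma}(\Pi_V y) + \|y\|^2 / (2\gamma_T).
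\]
The function $m v$ equals $\tilde f$ divided by a sum of polynomially many exponentials. Hence $\hat\psi$ is admissible and computable in polynomial time, and $\sfp^{\hat\psi} = \sfp[v] \otimes \phi_{\hat\sigma}$. If the polynomial time budget is exceeded, which can only happen off the event of Lemma \ref{lem:subspace}, we return $\hat\psi = 0$.

\step{Step 3: the final bound.}
We have
\[
    \KL(\sfp, \sfp^{\hat\psi}) = \KL(\sfp, \sfp_V \otimes \phi_\sigma) + \KL(\sfp_V, \sfp[v]) + \E \log \frac{\phi_\sigma}{\phi_{\hat\sigma}}(\Pi_V Y),
\]
where the last two densities live on $(\mathrm{Im}\, V)^\perp$. The first term is $\lessapprox \eta^\kappa$ by Lemmata \ref{lem:projection} and \ref{lem:subspace}. The second is bounded in \eqref{eq:lowdim_pot}. The third equals
\[
    \frac{D - d}{2} \left( \frac{\sigma^2}{\hat\sigma^2} - 1 - \log \frac{\sigma^2}{\hat\sigma^2} \right)
    + \frac{\E\|\theta_\perp\|^2}{2} \left( \frac1{\hat\sigma^2} - \frac1{\sigma^2} \right)
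    \lesssim (D - d) (\hat\sigma^2 - \sigma^2)^2 + \sqrt{\Delta(V)} \, |\hat\sigma^2 - \sigma^2|
    \lessapprox \eta .
\]
Since $\eta \leq \eta^\kappa$, the theorem follows.
\myendproof

\subsection{Proof of Theorem \ref{th:lower}}
\label{app:lower}

Neither \eqref{eq:hard} nor $\kappa$ changes when $s$ is replaced by $s \wedge 1$, so assume $s \leq 1$. Take $w$ from Lemma \ref{lem:reduction}.

\step{Step 1: separation.}
Put $t = \zeta^\top y / \sigma$, which is standard Gaussian under $\phi_\sigma$. The likelihood ratio is
\begin{equation}
\label{eq:lr}
    \sfp_{\zeta, w}(y) / \phi_\sigma(y) = \ell(t) := 1 - w + w e^{-r^2 / 2} \cosh(rt).
\end{equation}
Since $e^{r^2 / 2} = w^{-s}$,
\begin{equation}
\label{eq:chi2}
    \int \sfp_{\zeta, w}^2 / \phi_\sigma = 1 + w^2 \big( \cosh(r^2) - 1 \big) \leq 1 + w^{2 - 2s} \leq 2 .
\end{equation}
Let $\lambda$ be as in \eqref{eq:variational}, and note that $(2\lambda - 1) s \leq 1$. For $t \geq \lambda r$ we have $\ell(t) - 1 \geq w^{1 - (2\lambda - 1) s} / 4$, and the latter number is at most one. The event $\{t \geq \lambda r\}$ has Gaussian probability at least $c w^{\lambda^2 s} / r$. Therefore,
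\[
    H^2(\sfp_{\zeta, w}, \phi_\sigma) = \E \big( \sqrt{\ell(t)} - 1 \big)^2 \gtrsim r^{-1} w^{2 - 2(2\lambda - 1) s + \lambda^2 s}.
\]
The exponent equals $2 - 2s$ if $\lambda = 2$, and $(1 + s)^2 / (4s)$ if $\lambda = (1 + s) / (2s)$. In both cases it is $2\kappa$. Let $\delta_n^2 = \eta^\kappa \log^{-13} n$. Since $r \lesssim \sqrt{\log n}$ and $\kappa \leq 1$,
\begin{equation}
\label{eq:separation}
    c \, \delta_n \log^{1/4} n \leq H(\sfp_{\zeta, w}, \phi_\sigma) \leq \sqrt{2w} = o(1).
\end{equation}

\step{Step 2: the test.}
Suppose that an estimator satisfies \eqref{eq:too_good} for $\phi_\sigma$ and all $\sfp_{\zeta, w}$. Run it on $n$ samples from one of these densities, say $\sfp$, and apply Lemma \ref{lem:evaluate} to its output. With probability at least $2/3$, we have $H(\sfp, \sfp^{\hat\psi}) \leq \delta_n$. The hypotheses of the lemma then hold by \eqref{eq:chi2} and \eqref{eq:separation}. As $n^{-1/2} = o(\delta_n)$, we get
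\[
    |\hat H - H(\sfp, \phi_\sigma)| \leq 4\delta_n
\]
with probability at least $3/5$. By \eqref{eq:separation}, on this event $\hat H > 4\delta_n$ if and only if $\sfp \neq \phi_\sigma$.

Now apply Lemma \ref{lem:reduction} to a binary matrix, run this test on each of the $K$ groups of $n$ samples, and take the majority vote. Since $K \to \infty$, both error probabilities tend to zero. The running time is polynomial, which contradicts Assumption \ref{as:bpc}.
\myendproof

\subsection{Proof of Corollary \ref{cor:erm}}
\label{app:erm}

Constants here may also depend on $\gamma$ and $b$. We first check that the centered log-potential of $\sfp_{\zeta, w}$ is at most $C_0 D$. The same argument with $r = 0$ covers $\phi_\sigma$. For large $n$, we have $\gamma_T \geq 2\sigma^2$ and $\eps \geq 2$. The number $a \leq \sigma^2 / \eps$ from \eqref{eq:gauss_pot} then satisfies $a^2 \leq \sigma^2 / 2$.

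By \citet[Lemma 3.3]{ppy26}, the centered log-potential equals
\[
    \psi_1(\zeta^\top y) - \frac12 \left( \frac1{\sigma^2 - a^2} - \frac1{\gamma_T} \right) \left( \|\Pi_\zeta y\|^2 - \frac{\gamma (D - 1)}{2b} \right),
\]
where $\psi_1$ is the centered log-potential of the one-dimensional density $\phi_\sigma(u) \ell(u / \sigma)$, with $\ell$ from \eqref{eq:lr}. The first bracket lies in $[0, 2 / \sigma^2]$, so the second term is at most $CD$.

Let $v_1$ be the adjusted potential of $\psi_1$. By \eqref{eq:adjusted},
\[
    \psi_1(u) - \psi_1(0) = -\frac{u^2}{2\sigma^2} + \frac{u^2}{2\gamma_T} + \log \frac{\ell(u / \sigma)}{\ell(0)} - \Gamma(u) + \Gamma(0),
    \qquad
    \Gamma(u) = \log \int \frac{e^{xu / \eps} \phi_1(x)}{\cZ_{v_1}(x)} \, \dd x .
\]
The function $\Gamma$ is even, by symmetry and uniqueness of the potential. Since $\cZ_{v_1}$ is log-convex, $\eps^2 \Gamma''(u)$ is the variance of a $1$-strongly log-concave law. Hence $0 \leq \Gamma'' \leq 1$. Also $1 \leq \ell(t) / \ell(0) \leq e^{r|t|}$. It follows that
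\[
    -C u^2 \leq \psi_1(u) - \psi_1(0) \leq -\frac{u^2}{4\sigma^2} + \frac{r|u|}{\sigma} \leq r^2 .
\]
The left inequality and the centering give $\psi_1(0) \leq C$. So $\psi_1 \leq C + r^2 \leq CD$, as required.

Thus \eqref{eq:ppy} applies to the hard family and gives the error $\tilde\cO(D^{14} / n) = o(n^{-\kappa})$ with probability at least $2/3$. The networks in that theorem have size polynomial in $\sfM$ and $\log n$. An efficient algorithm for the ERM would therefore be a polynomial-time estimator satisfying \eqref{eq:too_good}. This contradicts Theorem \ref{th:lower}.
\myendproof

\section{Proof of Lemma \ref{lem:lowdeg}}
\label{app:lowdeg}

After division by $\sigma$, the data matrix is a random signal $S$ plus standard Gaussian noise. For such models, the supremum of $(\E_1 F)^2$ equals $\sum_{j = 1}^q \E \langle S, S' \rangle^j / j!$, where $S'$ is an independent copy of $S$ \citep[Theorem 2.6]{kunisky22}. Here $\langle S, S' \rangle = r^2 (\zeta^\top \zeta') \Sigma$, where $\Sigma$ is a sum of $B \sim \mathrm{Bin}(n, w^2)$ random signs and is independent of $\zeta, \zeta'$. Odd moments vanish. Comparing signs with Gaussian variables gives
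\[
    \E (\zeta^\top \zeta')^{2j} \leq (2j - 1)!! \, D^{-j},
    \qquad
    \E \Sigma^{2j} \leq (2j - 1)!! \, \E B^j \leq (2j - 1)!! \, (n w^2 + j)^j .
\]
The last step follows by iterating $\E (B + i)^j \leq (n w^2 + i) \, \E (B + i + 1)^{j - 1}$, valid for $i \geq 0$. It remains to use $((2j - 1)!!)^2 \leq (2j)!$.
\myendproof

\section{Proofs of the results from Section \ref{sec:insights}}
\label{app:insights}

\subsection{Proof of Lemma \ref{lem:projection}}

Rescale so that $\sigma = 1$. Then $\tau^2 = 2s$ and $\Delta(V) \lesssim \delta$. Put $\Lambda_z(y) = \exp\{z^\top y - \|z\|^2 / 2\}$. In this proof, $\|\cdot\|_{l}$ is the $L^l$-norm in $y$ under the standard Gaussian measure, and $\E_u = \E[\,\cdot \,|\, U = u]$.

\step{Step 1: reduction to the posterior mean.}
The noise $\Pi_V \xi$ is independent of $(\theta, U)$. So, given $U = u$, the vector $\Pi_V Y$ has the density $\ell_u(y) = \E_u \Lambda_{\theta_\perp}(y)$ with respect to the standard Gaussian measure on $(\mathrm{Im}\, V)^\perp$. Furthermore, $\nabla \log \ell_u(y) = \E[\theta_\perp \,|\, U = u, \Pi_V Y = y]$. The chain rule and the Gaussian logarithmic Sobolev inequality \citep{gross75} yield
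\[
    \KL(\sfp, \sfp_V \otimes \phi_1) \leq \tfrac12 \, \E \big\| \E[\theta_\perp \,|\, Y] \big\|^2 .
\]
Let $R = \log(1 / \delta) \geq 1$ and $\cE = \{\|\theta_\perp\| > 1, \ \|\theta\| \leq R\}$. Write $\theta_\perp = \theta' + \theta'' + \theta'''$, where $\theta' = \theta_\perp \1(\|\theta_\perp\| \leq 1)$ and $\theta'' = \theta_\perp \1_\cE$. The last part satisfies
\[
    \E\|\theta'''\|^2 \leq \E \|\theta\|^2 \1(\|\theta\| > R) \lesssim e^{-cR^2} \lesssim \delta .
\]

\step{Step 2: small residuals.}
Fix $u$, and put $m_1 = \E_u \theta_\perp$, $m_2 = \E_u \|\theta_\perp\|^2$, and $g(y) = \|\E_u \theta' \Lambda_{\theta_\perp}(y)\|$. We claim that
\begin{equation}
\label{eq:small}
    \E_u \big\| \E[\theta' \,|\, Y] \big\|^2 = \|g^2 / \ell_u\|_1 \lesssim \|m_1\|^2 + m_2^2 .
\end{equation}
If $m_2 > 1$, this holds because $\|\theta'\| \leq 1$. Let $m_2 \leq 1$, so that also $\|m_1\| \leq 1$. Jensen's inequality gives $\ell_u(y) \geq \exp\{m_1^\top y - 1/2\}$, and hence $\|1 / \ell_u\|_2 \leq e^{3/2}$. Thus $\|g^2 / \ell_u\|_1 \leq e^{3/2} \|g\|_4^2$. For $\|z\| \leq 1$ we have $\|\Lambda_z - 1\|_4 \lesssim \|z\|$. By Minkowski's inequality,
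\[
    \|g\|_4 \leq \|\E_u \theta'\| + C m_2 \leq \|m_1\| + (C + 1) m_2,
\]
where we used $\|\theta_\perp - \theta'\| \leq \|\theta_\perp\|^2$. This proves \eqref{eq:small}. Averaging over $u$ gives $\E\|\E[\theta' \,|\, Y]\|^2 \lesssim \Delta(V) \lesssim \delta$.

\step{Step 3: rare large residuals.}
For $y \in \R^D$, let $\ell(y) = \E \Lambda_\theta(y)$ and $\ell_\cE(y) = \E \1_\cE \Lambda_\theta(y) \leq \ell(y)$. Since $\theta$ is centered, Jensen's inequality gives $\ell \geq \exp\{-\E\|\theta\|^2 / 2\} \geq c$. Also $\|\E[\theta'' \,|\, Y]\| \leq R \, \ell_\cE(Y) / \ell(Y)$. For any $\lambda \in [1, 2]$, we have $\ell_\cE^2 / \ell \leq \ell_\cE^\lambda \ell^{1 - \lambda} \lesssim \ell_\cE^\lambda$. Minkowski's inequality and the identity $\|\Lambda_z\|_\lambda = e^{(\lambda - 1) \|z\|^2 / 2}$ now imply
\begin{equation}
\label{eq:minkowski}
    \E \big\| \E[\theta'' \,|\, Y] \big\|^2
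    \leq R^2 \|\ell_\cE^2 / \ell\|_1
    \lesssim R^2 \left( \E \, \1_\cE \, e^{(\lambda - 1) \|\theta\|^2 / 2} \right)^\lambda .
\end{equation}

Take a $(1/R)$-net of the unit sphere of $\R^d$ with at most $(3R)^d$ points. If $\|Z\| \leq R$, then $\|Z\|^2 \leq (z^\top Z)^2 + 1$ for some $z$ in the net. Therefore,
\[
    \E \, \1_\cE \, e^{\|\theta\|^2 / \tau^2} \lesssim R^d,
    \qquad \text{while} \qquad
    \p(\cE) \leq \E\|\theta_\perp\|^2 \leq \sqrt{\Delta(V)} \lesssim \sqrt\delta .
\]
Choose $\lambda$ as in \eqref{eq:variational}, and put $\beta = (\lambda - 1) s$. In the three regimes of \eqref{eq:kappa}, $\beta$ equals $s$, $(1 - s) / 2$, and $0$. Thus $0 \leq \beta \leq 1/3$. Since $(\lambda - 1) / 2 = \beta / \tau^2$, H\"older's inequality bounds the right-hand side of \eqref{eq:minkowski} by
\[
    C R^2 \big( \delta^{(1 - \beta) / 2} R^{d\beta} \big)^\lambda \leq C R^{d + 2} \delta^\kappa .
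\]
Adding the three contributions proves the lemma.
\myendproof

\subsection{Proof of Lemma \ref{lem:subspace}}

We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp12} in the following form. Let $A$ be a random matrix with at most $D$ rows and columns, and suppose that $\E\|A\|^2 \leq n^C$. Assume that $\|A\| \leq R$ outside a negligible event, where $R \geq 1$, and that $\|\E AA^\top\| \vee \|\E A^\top A\| \leq \varsigma$. Then the average $\bar A$ over a batch satisfies
\begin{equation}
\label{eq:bernstein}
    \|\bar A - \E A\| \lessapprox \sqrt{\varsigma / n} + R / n
\end{equation}
outside a negligible event. To see this, apply the cited inequality to $A \1(\|A\| \leq R)$ at the confidence level $e^{-L^2}$. The truncation does not increase the second moments, and it shifts the mean by a negligible amount.

We also use that $\|Y\| \leq L \sqrt D$ outside a negligible event, and likewise $|z^\top Y| \leq L$ for each fixed unit $z$.

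\step{Step 1: the noise level.}
Let $\hat\Sigma$ be the average of $YY^\top$ over batch $0$, and let $\Sigma = \E YY^\top$. Apply \eqref{eq:bernstein} to $A = YY^\top$ and to $A = \|Y\|^2 - D\sigma^2$. In both cases $R \lessapprox D$ and $\varsigma \lesssim D$. We obtain
\[
    \|\hat\Sigma - \Sigma\| + |\mathrm{tr}\, \hat\Sigma - \mathrm{tr}\, \Sigma| \lessapprox \sqrt\eta .
\]
The $D - d$ smallest eigenvalues of $\Sigma$ equal $\sigma^2$. Subtracting the $d$ largest eigenvalues from each trace and using Weyl's inequality, we get $(D - d) |\hat\sigma^2 - \sigma^2| \lessapprox \sqrt\eta$.

\step{Step 2: local moments.}
For $j \in \{0, 1, 2\}$, define
\[
    M_{t, j}(u) = \E \big[ \theta^{\otimes j} \phi_\sigma(u - V_t^\top \theta) \big],
    \qquad
    \omega_t(u) = \sfp_{V_t}(u) + \eta,
\]
where the expectation is over $\theta$ only. Note that $M_{t, 0} = \sfp_{V_t}$. We claim that, outside a negligible event,
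\begin{equation}
\label{eq:local}
    \|\hat M_{t, j}(u) - M_{t, j}(u)\|^2 \lessapprox \eta \, \omega_t(u)
    \qquad \text{for all $t \leq J$, $j \leq 2$, and $u \in \cB$.}
\end{equation}
Condition on the batches before the $t$-th one, and fix $u$. The event $\cW = \{\|u - V_t^\top Y\|_\infty \leq h\}$ has probability at most $\omega_t(u)$, by Lemma \ref{lem:kernel}(ii). By Lemma \ref{lem:kernel}(i), for every unit $z$,
\[
    |F_0| + \|F_1\| \lessapprox (1 + \|Y\|) \1_\cW,
    \qquad
    \|F_2 z\| \lessapprox (1 + \|Y\|) (1 + |z^\top Y|) \1_\cW .
\]
As $F_2$ is symmetric, \eqref{eq:bernstein} applies to each $F_j$ with $R \lessapprox D$ and $\varsigma \lessapprox D \omega_t(u)$. So the deviation from the mean is $\lessapprox \sqrt{\eta \omega_t(u)} + \eta \leq 2 \sqrt{\eta \omega_t(u)}$.

Next we bound the bias. Given $\theta$, Gaussian integration by parts reads $\E[Y_i f(Y) - \sigma^2 \partial_i f(Y)] = \theta_i \, \E f(Y)$. The entries of $F_1$ and $F_2$ in \eqref{eq:stein} arise by applying the operators $y_i - \hat\sigma^2 \partial_i$ to $f$ once and twice. So, if $\hat\sigma$ were equal to $\sigma$, we would have
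\[
    \E F_j = \E \big[ \theta^{\otimes j} (k * \phi_\sigma)(u - V_t^\top \theta) \big].
\]
This differs negligibly from $M_{t, j}(u)$, by Lemma \ref{lem:kernel}(i). Replacing $\sigma$ by $\hat\sigma$ changes $z^\top \E F_1$ and $z^\top (\E F_2) z'$, for unit $z$ and $z'$, by an amount
\[
    \lessapprox \sqrt\eta \; \E \big[ (1 + |z^\top Y| + |z'^\top Y|) \1_\cW \big] \lesssim \sqrt{\eta \, \omega_t(u)} .
\]
This proves \eqref{eq:local} for fixed $t$ and $u$. Take a union bound over $t$ and over an $n^{-3}$-net of $\cB$. Outside a negligible event, $\hat M_{t, j}$ and $M_{t, j}$ are Lipschitz with constants $\lessapprox D \leq n$. Hence \eqref{eq:local} holds on all of $\cB$.

For $j = 0$, the bound \eqref{eq:local} gives $|\hat\omega_t - \omega_t| \leq \omega_t / 2 + L^C \eta$. Both weights are at least $\eta$, and so
\begin{equation}
\label{eq:weights}
    \omega_t \lessapprox \hat\omega_t \lessapprox \omega_t \quad \text{on } \cB .
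\end{equation}
Together with \eqref{eq:local}, this yields the last assertion of the lemma.

\step{Step 3: some round is good.}
Define $B_t$ in the same way as $\hat B_t$, with the same weights $\hat\omega_t$, but with $M_{t, j}$ in place of $\hat M_{t, j}$. Put $S_t = [B_1, \dots, B_t]$ and $\hat S_t = [\hat B_1, \dots, \hat B_t]$, with $S_0 = 0$. There are $\lessapprox 1$ blocks in total. So \eqref{eq:local} and \eqref{eq:weights} imply
\begin{equation}
\label{eq:blocks}
    \|\hat B_t - B_t\| \leq \|\hat S_t - S_t\| \lessapprox \sqrt\eta .
\end{equation}
All columns of $S_t$ lie in $\mathrm{Im}\, G$. Hence the $(d + 1)$-th singular value of $\hat S_t$, which equals $\|\Pi_{V_{t + 1}} \hat S_t\|$, is at most $\|\hat S_t - S_t\|$. Consequently,
\begin{equation}
\label{eq:past}
    \|\Pi_{V_{t + 1}} S_t\| \lessapprox \sqrt\eta, \qquad 0 \leq t \leq J .
\end{equation}

Consider the increasing sequence of $d \times d$ matrices $A_t = \eta I_d + G^\top S_t S_t^\top G$. Since $\|M_{t, j}\| \leq C$ and $\hat\omega_t \geq \eta \geq 1/n$, we have $\|A_J\| \lessapprox n$. Thus
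\[
    \det A_J / \det A_0 \leq n^{3d} < 2^J,
\]
and there is $t \in \{1, \dots, J\}$ with $\det A_t \leq 2 \det A_{t - 1}$. The eigenvalues of $A_{t - 1}^{-1} A_t$ are at least one and their product is at most two. So $A_t \preceq 2 A_{t - 1}$, and
\[
    B_t B_t^\top = G (A_t - A_{t - 1}) G^\top \preceq \eta I_D + S_{t - 1} S_{t - 1}^\top .
\]
By \eqref{eq:past}, $\|\Pi_{V_t} B_t\| \lessapprox \sqrt\eta$. In view of \eqref{eq:blocks}, the same bound holds for the round that the algorithm selects.

\step{Step 4: the bound on $\Delta(V)$.}
Drop the index of the selected round. Step 3 and \eqref{eq:weights} show that
\begin{equation}
\label{eq:residual}
    \|\Pi_V M_j(u)\|^2 \lessapprox \eta \, \omega(u), \qquad j \in \{1, 2\},
\end{equation}
for $u \in \cG$. Apply Lemma \ref{lem:kernel}(ii) and (iii) to the functions $z^\top \Pi_V M_1$ and $z^\top \Pi_V M_2 z'$, with unit $z$ and $z'$. This extends \eqref{eq:residual} to all $u \in \cB$. By the Bayes formula, and since $M_2(u)$ has rank at most $d$,
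\[
    \E[\theta_\perp \,|\, U = u] = \frac{\Pi_V M_1(u)}{\sfp_V(u)},
    \qquad
    \E[\|\theta_\perp\|^2 \,|\, U = u] \leq \frac{d \, \|\Pi_V M_2(u)\|}{\sfp_V(u)} .
\]
On $\cB' = \{u \in \cB : \sfp_V(u) \geq \eta\}$ we have $\omega \leq 2\sfp_V$. The volume of $\cB$ is $\lessapprox 1$, so $\cB'$ contributes $\lessapprox \eta$ to $\Delta(V)$. Moreover, $\p(U \notin \cB') \lessapprox \eta$. By Jensen's inequality, the remaining contribution is at most
\[
    \E \big[ (\|\theta\|^2 + \|\theta\|^4) \1(U \notin \cB') \big] \lessapprox \eta,
\]
because the part of this expectation with $\|\theta\| > L$ is negligible.
\myendproof

\subsection{Proof of Lemma \ref{lem:reduction}}

Let $l$ be the largest power of two not exceeding $\sqrt D / \log^5 n$. Put
\[
    k_1 = \lceil \sqrt n \rceil,
    \quad
    k_2 = \left\lceil \frac{\sqrt D}{\log n} \right\rceil,
    \quad
    m = \left\lceil \frac{\sqrt n \log n}{l} \right\rceil,
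    \quad
    N = k_1 l m,
    \quad
    w = \frac1m,
    \quad
    \mu = r \sqrt{\frac{l}{k_2}},
\]
with $r$ from \eqref{eq:hard}. Then $N \asymp n \log n$, $k_1 = o(\sqrt N)$, and $k_2 = o(\sqrt D)$. Also $w \asymp \sqrt\eta \log^{-6} n$ and $\mu^2 \lesssim \log^{-3} n$.

\step{Step 1: from bits to Gaussian variables.}
Let $g_\mu$ be the density of $\cN(\mu, 1)$. Independently, replace each one by a draw from $g_\mu$, and each zero by a draw from the density proportional to $(2 g_0 - g_\mu)_+$. The latter is sampled by rejection from $g_0$ with acceptance probability at least $1/2$. We stop after $n$ attempts, which has a negligible effect. A fair bit is mapped to a law whose total variation distance from $g_0$ is at most
\[
    \int (g_\mu - 2 g_0)_+ \leq e^{-c / \mu^2},
\]
and this is negligible too. Thus, up to $o(1)$ in total variation, we get a standard Gaussian matrix under $H_0$. Under $H_1$, we get such a matrix with $\mu$ added on the planted submatrix.

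\step{Step 2: spreading the planted rows.}
Split each of the $k_1$ groups of rows into $m$ blocks of size $l$. Multiply every block on the left by the orthogonal Hadamard matrix with entries $\pm l^{-1/2}$. Then multiply every row by an independent random sign. The noise remains standard Gaussian and independent of the means.

Under $H_1$, let $\zeta$ be the normalized indicator of the planted columns. Exactly $k_1$ blocks contain a planted row, and none contains two. So exactly $k_1 l = wN$ rows now have the mean $\pm \mu \sqrt{k_2 / l} \, \zeta = \pm r \zeta$, with independent uniform signs. All other rows have mean zero.

\step{Step 3: independent samples.}
Draw $Kn$ rows uniformly without replacement and multiply them by $\sigma$. For an urn with $N$ balls of two colours, the colour sequences of $Kn$ draws with and without replacement are within $4Kn / N$ in total variation \citep[Theorem 4]{diaconis80}. Since $Kn / N \to 0$, the lemma follows.
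\myendproof

\subsection{Proof of Lemma \ref{lem:evaluate}}

Let $(X, Y)$ be the endpoints of the Gaussian bridge \eqref{eq:gauss_pot}. Then $X$ and $Y / \sigma$ are standard Gaussian with correlation $\varrho = a / \sigma$. From $1 - \varrho^2 = \eps \varrho / \sigma$ we get $1 - \varrho \geq c_0$ for some $c_0 = c_0(\eps_0, \sigma) \in (0, 1]$. Put $\cK f(x) = \E[f(Y) \,|\, X = x]$ and $\cK^* f(y) = \E[f(X) \,|\, Y = y]$. If $v$ is the adjusted potential of $\psi$ and $g$ is any positive multiple of $v / v_\sigma$, then \eqref{eq:adjusted} becomes
\begin{equation}
\label{eq:relative}
    \sfp^\psi / \phi_\sigma = g \cdot \cK^*(1 / \cK g).
\end{equation}
Normalize $g$ so that its sample median over $n$ draws from $\phi_\sigma$ is one. With probability $1 - o(1)$, both $\phi_\sigma(g \geq 1)$ and $\phi_\sigma(g \leq 1)$ are at least $1/3$. We assume this from now on.

\step{Step 1: reverse hypercontractivity.}
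The inequality of \citet{borell82}, with both exponents equal to $1 - \varrho$, states that
\[
    \p(X \in B, \ Y \in A) \geq \big( \p(X \in B) \, \p(Y \in A) \big)^{1 / (1 - \varrho)}
\]
for measurable sets $A$ and $B$. Put $t = n^{-2 / c_0}$. For $B = \{\cK \1_A \leq t\}$, the left-hand side is at most $t$. Therefore,
\begin{equation}
\label{eq:borell}
    \phi_\sigma(A) \geq 1/7 \quad \Longrightarrow \quad \phi_1(\cK \1_A \leq t) \leq 7 / n^2 .
\end{equation}
The same holds for $\cK^*$, with the two marginals interchanged. Taking $A = \{g \geq 1\}$, we find that
\begin{equation}
\label{eq:lower_tail}
    \phi_1(\cK g \leq t) \leq 7 / n^2 .
\end{equation}

\step{Step 2: large values carry little mass.}
Since $\TV(\sfp^\psi, \phi_\sigma) \leq 1/12$,
\[
    \frac14 \leq \sfp^\psi(g \leq 1) = \E \, \frac{\cK(g \1_{g \leq 1})(X)}{\cK g(X)} \leq \E \min\left\{ 1, \frac1{\cK g(X)} \right\}.
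\]
This forces $\phi_1(\cK g \leq 8) \geq 1/7$. By \eqref{eq:borell} for $\cK^*$, we have $\cK^*(1 / \cK g) \geq t / 8$ outside a set of $\phi_\sigma$-measure at most $7 / n^2$. Put $\Theta = 8 n^2 / t$. Outside that set, $g > \Theta$ implies $\sfp^\psi / \phi_\sigma > n^2$, by \eqref{eq:relative}. Markov's inequality gives $\phi_\sigma(g > \Theta) \leq 8 / n^2$. Then $\sfp(g > \Theta) \leq 4 / n$ by the Cauchy--Schwarz inequality, and hence
\begin{equation}
\label{eq:upper_tail}
    \sqrt{\sfp^\psi(g > \Theta)} \leq H(\sfp, \sfp^\psi) + 2 / \sqrt n .
\end{equation}

\step{Step 3: clipping.}
Let $\tilde g = (g \wedge \Theta) \vee \Theta^{-1}$, and let $\tilde\sfp$ be the density given by \eqref{eq:relative} with $\tilde g$ in place of $g$. Given the starting point $x$, the total variation distance between the two endpoint laws is at most $\min\{1, \cK|g - \tilde g|(x) / \cK g(x)\}$. Since $|g - \tilde g| \leq g \1_{g > \Theta} + 1 / \Theta$, the bound \eqref{eq:lower_tail} yields
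\[
    \TV(\sfp^\psi, \tilde\sfp) \leq \sfp^\psi(g > \Theta) + \frac1{\Theta t} + \frac7{n^2} \leq \sfp^\psi(g > \Theta) + \frac8{n^2}.
\]
Using $H \leq \sqrt{2\TV}$, \eqref{eq:upper_tail}, and the triangle inequality, we obtain
\begin{equation}
\label{eq:clipped}
    H(\sfp, \tilde\sfp) \leq 3 H(\sfp, \sfp^\psi) + 7 / \sqrt n .
\end{equation}

\step{Step 4: Monte Carlo.}
The quantity
\[
    H^2(\tilde\sfp, \phi_\sigma) = \E \left( \sqrt{\tilde g(Y) \, \cK^*(1 / \cK \tilde g)(Y)} - 1 \right)^2
\]
consists of three nested expectations under explicit Gaussian laws. Replace each by an average over $n^{C}$ fresh draws, and call the result $\hat H^2$. The two inner averages and their expectations lie in $[\Theta^{-1}, \Theta]$. On this interval, the functions applied to them are bounded and Lipschitz with constants polynomial in $\Theta$, hence in $n$. For $C$ large enough, Hoeffding's inequality and a union bound give $|\hat H^2 - H^2(\tilde\sfp, \phi_\sigma)| \leq 1/n$ with probability $1 - o(1)$. Then $|\hat H - H(\tilde\sfp, \phi_\sigma)| \leq 1 / \sqrt n$, and \eqref{eq:clipped} completes the proof.
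\myendproof

\section{Auxiliary results}

\begin{Lem}
\label{lem:kernel}
Let $V$ be a frame and $\omega = \sfp_V + \eta$. For large $n$, the following statements hold.
\begin{enumerate}
    \item[(i)] The kernel $k$ vanishes outside $[-h, h]^d$. It and its derivatives of orders one and two are bounded and Lipschitz with constants $\lessapprox 1$. The quantity $\sup |k * \phi_\sigma - \phi_\sigma|$ is negligible.
    \item[(ii)] If $\|u - u'\|_\infty \leq h$, then $\omega(u') \leq 2 \omega(u)$.
    \item[(iii)] Let $F(u) = \E[W \phi_\sigma(u - V^\top \theta)]$, where $W$ is a random variable with $\E|W| \leq C$. Let $Q$ be one of the closed cubes of side $h$ that tile $\cB$. Then $\sup_Q |F| \leq 2 \max_{Q \cap \cG} |F| + \eta$.
\end{enumerate}
\end{Lem}

\begin{Lem}
\label{lem:potential}
Let $\eps \geq 1/n$, and let $\hat f$ be a positive density on $\R^d$ with $\hat f(u) \leq n e^{-\|u\|^2 / L^2}$. Suppose that, for every fixed $j$, one can compute in polynomial time a finitely supported probability measure within Wasserstein-$1$ distance $n^{-j}$ of $\hat f$. Then, for large $n$, one can compute in polynomial time points $x_i \in \R^d$ and numbers $z_i$ such that
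\[
    v(u) = \frac{\hat f(u)}{\sum_i \exp\{z_i + x_i^\top u / \eps\}}
    \quad \text{satisfies} \quad
    \sfp[v](u) \geq \hat f(u) \, e^{-(2 + \|u\|) / n}
    \quad \text{for all } u \in \R^d .
\]
\end{Lem}

\subsection{Proof of Lemma \ref{lem:kernel}}

By Fourier inversion, the directional derivatives of $\phi_\sigma$ of order $j$ are bounded by $C \sigma^{-j} \sqrt{j!}$. So, on any cube of side $2h$, the function $\phi_\sigma$ differs from its Taylor polynomial of degree $L^2$ by at most $C (2h \sqrt d / \sigma)^{L^2 + 1}$. This is negligible.

(i) We have $\max_{[-1, 1]} |P_j| \lesssim (j + 1)^{7/2}$ \citep[Sections 4.3 and 7.32]{szego75}. Markov's inequality states that $\max |P'| \leq (\deg P)^2 \max |P|$ on $[-1, 1]$ for any polynomial $P$. Hence $k_0$ and its first three derivatives are $\lessapprox 1$ on $(-1, 1)$. Also $k_0$, $k_0'$, and $k_0''$ vanish at $\pm 1$. This gives the regularity claims. By orthonormality, convolution with $k$ reproduces polynomials of degree at most $L^2$. The last claim thus follows from the Taylor approximation.

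(ii) Let $\|x - x'\|_\infty \leq h$. If $\|x\| \leq L$, then $\phi_\sigma(x') \leq \phi_\sigma(x) \exp\{L h \sqrt d / \sigma^2\} \leq 2 \phi_\sigma(x)$. Otherwise, $\phi_\sigma(x') \leq \eta$. Taking $x = u - V^\top \theta$ and $x' = u' - V^\top \theta$ and averaging, we get $\sfp_V(u') \leq 2 \sfp_V(u) + \eta$.

(iii) Averaging the Taylor polynomials shows that $F$ is negligibly close on $Q$ to a polynomial $P$ of degree at most $L^2$. By Markov's inequality, each partial derivative of $P$ is bounded on $Q$ by $(2 L^4 / h) \sup_Q |P|$. The mesh of $\cG$ is $h / (4 d L^4)$, so $\sup_Q |P| \leq \max_{Q \cap \cG} |P| + \frac12 \sup_Q |P|$. The claim follows.
\myendproof

\subsection{Proof of Lemma \ref{lem:potential}}

Tile $[-2\sqrt L, 2\sqrt L]^d$ with polynomially many congruent cubes $Q_i$ of diameter at most $n^{-3}$, and let $x_i$ be their centres. Put $\rho_i = \phi_1(Q_i) / \sum_j \phi_1(Q_j)$. The Gaussian mass outside the tiling is at most $2d / n^2$. Hence
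\[
    n^{-C} \leq \rho_i \leq (1 + 4d / n^2) \, \phi_1(Q_i).
\]
Let $\delta_0 = \min_i \rho_i / (2n)$. Compute a finitely supported probability measure $\hat\mu$ within Wasserstein-$1$ distance $\delta_0 / n^2$ of $\hat f$.

\step{Step 1: a finite convex problem.}
We use the semi-dual objective of entropic optimal transport \citep{genevay16}. Put
\[
    \Phi(z) = \int \log \sum_i e^{z_i + x_i^\top u / \eps} \, \dd\hat\mu(u) - \sum_i \rho_i (z_i - \log \rho_i),
    \qquad
    \pi_i(u) = \frac{e^{z_i + x_i^\top u / \eps}}{\sum_j e^{z_j + x_j^\top u / \eps}} .
\]
Then $\partial_i \Phi = \int \pi_i \, \dd\hat\mu - \rho_i$, and $\nabla\Phi$ is $1$-Lipschitz. Let $R = \eps^{-1} \max_i \|x_i\| \int \|u\| \, \dd\hat\mu \leq n^C$. Jensen's inequality gives $\Phi \geq -R$ everywhere, while $\Phi \leq R$ at the point $z_i = \log \rho_i$. A gradient step of size one decreases $\Phi$ by at least $\|\nabla\Phi\|^2 / 2$. So gradient descent started at that point reaches $\|\nabla\Phi(z)\| \leq \delta_0$ within $4R / \delta_0^2 + 1 \leq n^C$ steps.

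Fix this $z$. Each $\pi_i$ is Lipschitz with the constant $2 \max_j \|x_j\| / \eps \leq n^2$. Therefore,
\[
    \int \pi_i \hat f \leq \rho_i + 2\delta_0 \leq (1 + 1/n) \rho_i .
\]

\step{Step 2: the terminal density.}
Let $\delta = n^{-2}$ and $x \in Q_i$, so that $\|x - x_i\| / \eps \leq \delta$. We have $\pi_i \leq 1$ and $\int e^{\|u\|} \hat f \leq e^{CL^2}$. By H\"older's inequality,
\[
    e^{z_i} \cZ_v(x)
    \leq \int e^{\delta \|u\|} \pi_i(u) \hat f(u) \, \dd u
    \leq \big( (1 + 1/n) \rho_i \big)^{1 - \delta} e^{C L^2 \delta}
    \leq e^{2/n} \phi_1(Q_i).
\]
Substituting this into \eqref{eq:adjusted} and keeping only the integrals over the cubes, we conclude that
\[
    \sfp[v](u)
    \geq v(u) \sum_i \int_{Q_i} \frac{e^{x^\top u / \eps}}{\cZ_v(x)} \, \phi_1(x) \, \dd x
    \geq e^{-2/n - \delta\|u\|} \, v(u) \sum_i e^{z_i + x_i^\top u / \eps}
    \geq \hat f(u) \, e^{-(2 + \|u\|) / n}.
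\]
\myendproof

\end{document}
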